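\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DDP}{\mathrm{DDP}}
\newcommand{\Dis}{\mathrm{Dis}}
\DeclareMathOperator{\sgn}{sgn}

\title{Fair Bayes-Optimal Classifiers from a Single Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most accurate classifier that meets a fairness constraint is the
benchmark for fair learning algorithms. Zeng, Dobriban and Cheng showed
that, under approximate demographic parity, it is a group-wise thresholding
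rule with explicit thresholds, for any data distribution. We give a short,
elementary proof. We reverse the decisions in one group, pool the two
groups, and add one point whose mass represents the tolerance. A fair
classifier then selects exactly half of the pooled population, and an
optimal one selects the half above the median of a score. This yields
existence, all optimal classifiers, the randomization on the boundary and the
optimal risk at once. Only the existence of a median is used. We also correct
the original statement in two boundary situations.
\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring and admissions are often required to
accept protected groups at similar rates. Such a requirement can cost
accuracy. To know how much of the cost is unavoidable, one needs the best
classifier whose acceptance rates in two groups differ by at most a given
tolerance $\delta$.

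Zeng, Dobriban and Cheng \cite[Theorem 4.1]{ZDC} found this classifier
without distributional assumptions. It shifts the usual threshold $1/2$ in
opposite directions in the two groups, by explicit amounts, and randomizes
at the thresholds. Related results of the same generality were later derived
in \cite{ZJCD} and \cite{Singer}.

Once a suitable thresholding rule is available, checking its optimality is
easy. The work lies in producing it. The constraint may bind from above,
bind from below, or not bind, and the sign of the shift must match. The
disparity jumps as the thresholds move, and it is in general neither left
nor right continuous. Finally, either group may have positive mass at its
threshold. Existing proofs handle these points by case distinctions or by
subdifferential calculus.

In this paper, we remove them by a change of variables. Reversing the
decisions in one group turns the two thresholds into one threshold on one
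score. Adding a point of mass $2\delta$ turns the two-sided constraint into
one equation, which says that half of the total mass is selected. The problem
that remains is solved by a median.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{ZDC} from first principles, for all
distributions and all $\delta\ge0$, including its formula for the thresholds.
The complete proof is in Appendix~\ref{app:proof}. It uses no minimax
theorem, subgradients or generalized Neyman--Pearson lemma.
\item The same argument gives a necessary and sufficient condition for
optimality, and one formula for the randomization in place of the four cases
of \cite{ZDC}.
\item The argument carries over to cost-sensitive risks and to the other
fairness measures of \cite{ZDC} (Appendix~\ref{app:other}).
\end{itemize}

\section{Related Literature}

The optimality of group-wise thresholds goes back at least to
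\cite{CD,MW}. We sort later derivations into three types.

Neyman--Pearson arguments construct a candidate and then certify it. The
proof in \cite{ZDC} passes to a one-sided constraint, chooses the
randomization in four cases, checks the sign of the multiplier, and applies
the generalized Neyman--Pearson lemma. Its successor
\cite[Theorem B.9]{ZJCD} covers linear disparity measures, and obtains the
threshold by inverting a lower and an upper disparity function. The paper
\cite{ZCD} works with such a pair of functions, separates three regimes of
$\delta$, and gives an identity for the excess risk.

Duality arguments obtain the threshold from a convex minimization problem.
This is done under continuity assumptions in \cite{Denis,GSC}. Singer et
al.~\cite[Theorem 4.1]{Singer} dispense with continuity by analyzing the
subdifferential of the dual function. Their randomization is defined
implicitly, as the solution of least norm of an equation. The closest
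antecedent of our median is the dual problem of Gaucher, Schreuder and Chzhen
\cite{GSC} for $\delta=0$. It minimizes an expected absolute value, so for two
groups a median is implicit in it. Our score is, up to sign, the reciprocal
of the bias score of Chen, Klochkov and Liu \cite{CKL}, whose theorem assumes
a continuous distribution.

Rearrangement arguments compare the score distributions of the groups. For
exact parity, Agarwal and Deshpande \cite{AD} accept the same top fraction of
each group, and then optimize over the fraction. Xian, Yin and Zhao
\cite{XYZ} treat several groups and classes through Wasserstein barycenters.

The ingredients of our proof are classical. That the best set of a given
mass is an upper level set is the simplest form of the Neyman--Pearson
argument \cite{NP}, also called the bathtub principle
\cite[Theorem 1.14]{LL}. We prove the case we need in the single line
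\eqref{eq:key}. The added point is a slack variable. It corresponds to the
device of writing an $\ell_1$ penalty as an extra observation in median
regression \cite{WLJ}. Our contribution is the reduction of the whole fair
classification problem to choosing a half, which we have not seen elsewhere.

\section{Preliminaries and Notation}

Let $X$ be a feature in a measurable space $\X$, let $A\in\{0,1\}$ be the
protected attribute, and let $Y\in\{0,1\}$ be the label. Write $p_a=P(A=a)$
and $\eta_a(x)=P(Y=1\mid X=x,A=a)$. We assume only that $p_0,p_1>0$.

\begin{definition}[Classifier]
A classifier is a measurable map $f:\X\times\{0,1\}\to[0,1]$. Given
$(X,A,Y)$, its prediction $\widehat Y_f$ is Bernoulli with mean $f(X,A)$. Its
risk is $R(f)=P(\widehat Y_f\ne Y)$, and it is Bayes-optimal if it minimizes
$R$.
\end{definition}

Given $(X,A)$, the signs $2Y-1$ and $2\widehat Y_f-1$ are independent. Taking
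the mean of their product gives
\begin{equation}\label{eq:risk}
1-2R(f)=\E\big[(2\eta_A(X)-1)(2f(X,A)-1)\big].
\end{equation}

\begin{definition}[Approximate demographic parity]
The disparity of $f$ is
\[
\DDP(f)=\E[f(X,1)\mid A=1]-\E[f(X,0)\mid A=0].
\]
We call $f$ $\delta$-fair if $|\DDP(f)|\le\delta$. A $\delta$-fair classifier
of least risk is called $\delta$-fair Bayes-optimal.
\end{definition}

\noindent{\bf Notation.} We write $I(\cdot)$ for an indicator and put
$\sgn(t)=1-2I(t<0)$, so that $\sgn(0)=1$. For real $t$, let
\[
T_a(t)=\frac12+\frac{(2a-1)t}{2p_a},\qquad
D(t)=P_{X|A=1}\big(\eta_1(X)>T_1(t)\big)-P_{X|A=0}\big(\eta_0(X)>T_0(t)\big).
\]
A \emph{thresholding rule at $t$} is a classifier that satisfies,
$P_{X,A}$-almost everywhere,
\begin{equation}\label{eq:rule}
f(x,a)=I\big(\eta_a(x)>T_a(t)\big)+\tau_a(x)\,I\big(\eta_a(x)=T_a(t)\big)
\end{equation}
for some measurable $\tau_0,\tau_1:\X\to[0,1]$.

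\section{Fair Bayes-Optimal Classifiers}

Maximizing the integrand of \eqref{eq:risk} pointwise gives the classical
unconstrained result.

\begin{proposition}\label{prop:bayes}
The Bayes-optimal classifiers are the thresholding rules at $0$.
\end{proposition}

Among these, $\tau_1=1$ and $\tau_0=0$ give the largest disparity, namely
\begin{equation}\label{eq:Dstar}
D^\star=P_{X|A=1}\big(\eta_1(X)\ge\tfrac12\big)
       -P_{X|A=0}\big(\eta_0(X)>\tfrac12\big).
\end{equation}

For the constrained problem, we form the \emph{pooled population}
$\Omega=(\X\times\{0,1\})\cup\{o\}$, where $o$ is a new point. Let $\nu$ be
the measure on $\Omega$ that equals $P_{X|A=a}$ on $\X\times\{a\}$ and gives
mass $2\delta$ to $o$. Its total mass is $2(1+\delta)$. Define the score
\[
S(x,a)=(2a-1)\,p_a\,(2\eta_a(x)-1),\qquad S(o)=0,
\]
and let $t^\star=\min\{t:\nu(S>t)\le1+\delta\}$ be its smallest median. The
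minimum exists because $t\mapsto\nu(S>t)$ is right continuous and decreases
from $2(1+\delta)$ to $0$. Letting $t\uparrow t^\star$ gives the second of
the usual inequalities
\[
\nu(S>t^\star)\le1+\delta\le\nu(S\ge t^\star).
\]
Hence, with the convention $0/0=0$,
\begin{equation}\label{eq:tau}
\tau^\star=\frac{1+\delta-\nu(S>t^\star)}{\nu(S=t^\star)}\in[0,1].
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta\ge0$. A $\delta$-fair classifier $f$ is $\delta$-fair
Bayes-optimal if and only if it is a thresholding rule at $t^\star$ and
$t^\star\DDP(f)=\delta|t^\star|$. The thresholding rule at $t^\star$ with the
constants $\tau_1=\tau^\star$ and $\tau_0=1-\tau^\star$ is $\delta$-fair
Bayes-optimal, and its risk is $\frac12-\frac12\int|S-t^\star|\,d\nu$.
Moreover:
\begin{itemize}
\item When $|D^\star|\le\delta$, the $\delta$-fair Bayes-optimal classifiers
are exactly the Bayes-optimal classifiers that are $\delta$-fair.
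\item When $|D^\star|>\delta$, we have $t^\star D^\star\ge0$ and
\begin{equation}\label{eq:tstar}
t^\star=\sup\Big\{t:\ D(t)>\frac{D^\star}{|D^\star|}\,\delta\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
If neither $\eta_a(X)$ has an atom given $A=a$, the boundary in
\eqref{eq:rule} is a null set. The optimal classifier is then almost surely
unique, and equals $I(\eta_a(x)>T_a(t^\star))$.
\end{remark}

We now compare Theorem~\ref{thm:main} with \cite[Theorem 4.1]{ZDC}. The right
side of \eqref{eq:tstar} is exactly the parameter $t^\star_{D,\delta}$
defined there, so the thresholds are the same. Apart from null sets, the
wording differs in two places. In the first case, \cite{ZDC} allows any
Bayes-optimal classifier. This is correct when $P(\eta_A(X)=1/2)=0$, since all
of them then have disparity $D^\star$, but in general some are unfair. In the
second case, \cite{ZDC} takes $\tau_0,\tau_1$ to be constant for every optimal
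classifier. Constants always suffice, but they need not describe all optimal
classifiers. Section~\ref{sec:examples} shows that both changes are forced.
The later papers \cite{ZJCD,ZCD} already allow for these phenomena.

When $|D^\star|>\delta$, the constants in \cite{ZDC} are intended to give
disparity exactly $\delta\sgn(D^\star)$. Every thresholding rule at $t^\star$
with this disparity is optimal by Theorem~\ref{thm:main}, because
$t^\star D^\star\ge0$. Such constants also exist. If $t^\star\ne0$, ours have
this property. If $t^\star=0$, raise $\tau_1=1-\tau_0$ from $\tau^\star$ to
$1$. The disparity moves continuously from a point of $[-\delta,\delta]$ to
$D^\star$, so it takes the value $\delta\sgn(D^\star)$.

\section{Examples}\label{sec:examples}

In both examples, $0<\delta<1$, $p_0=p_1=1/2$, and $X$ is uniform on $[0,1]$
and independent of $A$.

\begin{example}[An unfair Bayes-optimal classifier when $D^\star=0$]
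Let $\eta_1\equiv1/2$ and $\eta_0\equiv1$. Then $D^\star=0$, yet $f(x,a)=1-a$
is Bayes-optimal and has disparity $-1$.
\end{example}

\begin{example}[Both groups on the boundary]
Let $Y=A$. Then $D^\star=1$ and $S=1/2$ away from $o$. Thus $t^\star=1/2$, and
every $(x,a)$ lies on the boundary. Since $R(f)=(1-\DDP(f))/2$, the optimal
classifiers are those with disparity $\delta$. One of them is
$f(x,a)=aI(x\le\delta)$, which is not constant on the boundary of group $1$.

Formula \eqref{eq:tau} gives the optimal constants $\tau_1=(1+\delta)/2$ and
$\tau_0=(1-\delta)/2$. Case (4) of \cite[Appendix A.1]{ZDC} instead sets
$\tau_1=0$. This forces $\DDP(f)\le0$, so no $\tau_0\in[0,1]$ makes that rule
optimal. Thus \eqref{eq:tau} also repairs the original choice of constants.
\end{example}

\section{Summary and Discussion}

Fair classification with two groups amounts to choosing the better half of a
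pooled population. In this form, the proof of optimality does not need to
know which group is favored, whether the constraint binds, or which group has
mass on the boundary. Signs are examined only at the end, to rewrite the
median as the expression \eqref{eq:tstar} of \cite{ZDC}.

The reduction also simplifies the threshold search in the FairBayes algorithm
of \cite{ZDC}. Apply Theorem~\ref{thm:main} to the empirical law of $(X,A)$,
with an estimate of $\eta$. For a sample of size $n$ with $n_a$ points in
group $a$, the search becomes a weighted median of $n+1$ numbers. These are
the estimated scores, with weight $1/n_a$ in group $a$, and zero, with weight
$2\delta$. With the randomization \eqref{eq:tau}, the empirical disparity lies
in $[-\delta,\delta]$, even when scores are tied.

The argument relies on there being one disparity measure. It does not cover
several simultaneous constraints, such as equalized odds or parity among
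three or more groups.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
{\bf Step 1: fair classifiers are halves.}
To a measurable $h:\Omega\to[0,1]$, attach the classifier $f(x,1)=h(x,1)$,
$f(x,0)=1-h(x,0)$. Every classifier arises in this way, with $h(o)\in[0,1]$
free, and
\begin{equation}\label{eq:mass}
\int h\,d\nu=1+\DDP(f)+2\delta h(o).
\end{equation}
Call $h$ a \emph{half} if $\int h\,d\nu=1+\delta$, that is, if
\begin{equation}\label{eq:half}
\DDP(f)=\delta\,(1-2h(o)).
\end{equation}
Thus the $\delta$-fair classifiers are exactly those attached to halves.

\medskip\noindent{\bf Step 2: the upper half is best.}
The product $S(2h-1)$ equals $p_a(2\eta_a-1)(2f-1)$ on $\X\times\{a\}$ and
vanishes at $o$. A half satisfies $\int(2h-1)\,d\nu=0$. So, by
\eqref{eq:risk}, every half obeys
\begin{equation}\label{eq:key}
1-2R(f)=\int S\,(2h-1)\,d\nu=\int(S-t^\star)(2h-1)\,d\nu
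\le\int|S-t^\star|\,d\nu .
\end{equation}
The function $h^\star=I(S>t^\star)+\tau^\star I(S=t^\star)$ is a half by
\eqref{eq:tau}, and it attains equality. Hence a half gives an optimal
classifier if and only if $(S-t^\star)(2h-1)=|S-t^\star|$ holds $\nu$-almost
everywhere.

On $\X\times\{0,1\}$, the measures $\nu$ and $P_{X,A}$ have the same null
sets, and
\begin{equation}\label{eq:shift}
S(x,a)-t=2p_a(2a-1)\big(\eta_a(x)-T_a(t)\big).
\end{equation}
There, the condition says that $f$ is a thresholding rule at $t^\star$. At
$o$, it says that $\delta t^\star(1-2h(o))=\delta|t^\star|$, which by
\eqref{eq:half} is $t^\star\DDP(f)=\delta|t^\star|$. The classifier attached
to $h^\star$ has $\tau_1=\tau^\star$ and $\tau_0=1-\tau^\star$, and
\eqref{eq:key} gives its risk. This proves everything before the two bullets.

\medskip\noindent{\bf Step 3: the two bullets.}
If $|D^\star|\le\delta$, the Bayes-optimal classifier attaining
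\eqref{eq:Dstar} is $\delta$-fair. The constrained and unconstrained minimal
risks then agree, which is the first bullet.

For the second, apply \eqref{eq:mass} to $f=I(\eta_a(x)>T_a(t))$ with
$h(o)=I(t<0)$. By \eqref{eq:shift}, $I(S>t)\le h\le I(S\ge t)$, so
\[
\nu(S>t)\le1+\delta+D(t)-\delta\sgn(t)\le\nu(S\ge t).
\]
The left side exceeds $1+\delta$ for $t<t^\star$, and the right side is at
most $1+\delta$ for $t>t^\star$. Therefore
\[
t^\star=\sup\{t:\ D(t)>\delta\sgn(t)\}.
\]
If $D^\star>\delta$, every $t<0$ has $D(t)\ge D^\star>\delta$ by
\eqref{eq:Dstar}, and belongs to this set whichever sign is placed on
$\delta$. If $D^\star<-\delta$, every $t\ge0$ has $D(t)\le D^\star<-\delta$,
and is excluded with either sign. In both cases $t^\star D^\star\ge0$, and
replacing $\sgn(t)$ by $\sgn(D^\star)$ leaves the set unchanged. This is
\eqref{eq:tstar}.
\end{proof}

\section{Cost-Sensitive Risks and Other Group Fairness Measures}
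\label{app:other}

This appendix is not needed for Theorem~\ref{thm:main}. Let $g,w$ be
integrable functions of $(X,A)$, with $\E w=0$ and $\E|w|>0$. In the
framework of linear disparity measures of \cite{ZJCD}, put $\Dis(f)=\E[wf]$
and consider the problem
\begin{equation}\label{eq:general}
\text{maximize }\E[gf]\quad\text{subject to}\quad|\Dis(f)|\le\delta .
\end{equation}
The choice $g=\eta_a(x)-c$ corresponds to the risk with cost $c$ for a false
positive and $1-c$ for a false negative. If
$p_{Y,a}=P(Y=1\mid A=a)\in(0,1)$, the weights
\[
w_E=\frac{(2a-1)\eta_a(x)}{p_a\,p_{Y,a}},\qquad
w_P=\frac{(2a-1)(1-\eta_a(x))}{p_a(1-p_{Y,a})},\qquad
w_O=w_E-w_P
\]
have mean zero. They give the disparities used in \cite{ZDC} for equality of
opportunity, predictive equality and overall accuracy equality, respectively.

Now take $\Omega=\{w\ne0\}\cup\{o\}$. On $\{w\ne0\}$, let
$d\nu=|w|\,dP_{X,A}$ and $S=g/w$. Let $\nu(\{o\})=2\delta$ and $S(o)=0$. Then
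$S$ is $\nu$-integrable. Define $t^\star$ and $\tau^\star$ as before, with
$\nu(\Omega)/2$ in place of $1+\delta$.

\begin{theorem}
Let $\delta\ge0$. A feasible classifier $f$ solves \eqref{eq:general} if and
only if $f=I(g>t^\star w)$ almost surely on $\{g\ne t^\star w\}$ and
$t^\star\Dis(f)=\delta|t^\star|$. A solution is obtained by setting, on
$\{g=t^\star w\}$, $f=\tau^\star$ where $w>0$ and $f=1-\tau^\star$ where
$w\le0$.
\end{theorem}

\begin{proof}
Put $h=f$ on $\{w>0\}$ and $h=1-f$ on $\{w<0\}$, with $h(o)\in[0,1]$ free.
Since $\E w=0$,
\[
\int(2h-1)\,d\nu=2\,\Dis(f)-2\delta(1-2h(o)).
\]
So $f$ is feasible if and only if some choice of $h(o)$ makes this integral
zero. For such a choice,
\begin{align*}
\E[g(2f-1)]&=\int(S-t^\star)(2h-1)\,d\nu+\E[g(2f-1)I(w=0)]\\
&\le\int|S-t^\star|\,d\nu+\E[|g|\,I(w=0)].
\end{align*}
The stated solution corresponds to $h=I(S>t^\star)+\tau^\star I(S=t^\star)$,
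so it is feasible and attains the bound. Since $S-t^\star=(g-t^\star w)/w$ on
$\{w\ne0\}$, equality away from $o$ means that $f=I(g>t^\star w)$ almost
surely on $\{g\ne t^\star w\}$. Equality at $o$ means that
$t^\star\Dis(f)=\delta|t^\star|$.
\end{proof}

\end{document}
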